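# The Noise Premium as a Regularizer: Sharp Risk of Adversarial Training over All Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with noisy responses pays a *noise premium*, which is known to bias the fitted function. We show that, for input perturbations, the premium also controls the variance, with no help from the model. We minimize the adversarial squared loss of radius $\delta$ over all functions from $[0,1]^d$ to $[-1,1]$, with no penalty, and determine the worst-case risk. Over Hölder balls of order $s$ and design densities bounded above and below, it has order $\delta^{\gamma}+V_d(\Theta(n\delta^d))$, where $\gamma=\min\{2s/(s+1),1\}$. The overfitting term $V_d(k)$ equals $(1+k)^{-2}$ for $d=1$, $\exp(-k^{2/3})$ for $d=2$, and $\exp(-k)$ for $d\ge3$. This determines the best attainable risk up to a constant factor. The estimator is minimax up to logarithms exactly when $d\le2$ and $s\le1$. Over functions of bounded variation it is minimax up to logarithms in every dimension, and polynomially faster than kernel ridge regression with any kernel. We also obtain the best sup-norm rate for $d\ge2$, a necessary and sufficient condition for universal consistency, and the exact collapse threshold.

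## 1 Introduction

Adversarial training fits a predictor to the worst perturbation of each training input (Madry et al., 2018). In kernel regression, Xie and Huo (2026) traced its statistical cost to the *noise premium*, the product of the radius, the mean absolute noise and the norm in a reproducing kernel Hilbert space (RKHS). Their adversary acts on kernel features, as a surrogate for one acting on inputs, and they ask what noise does to adversarial training in more flexible models. We answer this question for the input-space adversary and the most flexible model, the class of all bounded functions.

To be specific, let $Y=f^*(X)+\varepsilon$ and let $B_i$ be the ball of radius $\delta$ around $X_i$. The training objective is

$$
L_n(f)=\frac1n\sum_{i=1}^n\sup_{x\in B_i}(Y_i-f(x))^2
=\frac1n\sum_{i=1}^n\Big(|Y_i-\operatorname{mid}_{B_i}f|+\tfrac12\operatorname{osc}_{B_i}f\Big)^2, \tag{1}
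$$

where $\operatorname{mid}=(\sup+\inf)/2$ and $\operatorname{osc}=\sup-\inf$. The cross term charges the oscillation of $f$ in proportion to the residual. Its noise part, $\mathbb E[|\varepsilon_1|\operatorname{osc}_{B_1}f]$, is of order $\delta\int\|\nabla f\|_2$ for a fixed smooth $f$ and small $\delta$. In input space, the noise premium is therefore a total variation penalty.

Least squares over all functions interpolates the noise. We ask how large $\delta$ must be for the premium to prevent this, and how accurate the resulting estimator is. Our main result, Theorem 3.3, shows that the worst-case risk is the sum of a bias $\delta^\gamma$ and an overfitting term that depends on $k=n\delta^d$. The best risk is $\delta_n^\gamma$, with $\delta_n$ given below.

| Dimension | Overfitting term $V_d(k)$ | Best radius $\delta_n$ |
|---|---|---|
| $d=1$ | $(1+k)^{-2}$ | $n^{-2/(2+\gamma)}$ |
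| $d=2$ | $\exp(-k^{2/3})$ | $(\log n)^{3/4}n^{-1/2}$ |
| $d\ge3$ | $\exp(-k)$ | $(\log n/n)^{1/d}$ |

The three regimes have one explanation. The adversary can move an observation with positive noise onto one with negative noise, so that the two cancel. The overfitting term is essentially the reciprocal of the number of observations in the largest cube within which this cancellation typically succeeds.

### 1.1 Related work

Peng and Yang (2025) found the minimax rates for regression under input attacks. Imaizumi (2023) showed that adversarial training at a fixed radius can be inconsistent.

The closest work is Peng (2026), on shallow ReLU networks of width $w\le n$. That paper identifies the input-space premium and the exponent $2s/(s+1)$. For $s<(d+3)/2$ it bounds the risk above by $w^{-2s/d}+w\log^3n/n+\delta^\gamma$, and for all $s$ it bounds the risk below by $c\delta^{2s/(s+1)}-Cw\log^3n/n$. Both bounds need the width to be small. For wide networks with $d=1$ and $s\le1$, it proves the squared sup-norm bound $\delta^\gamma+(\log n/(n\delta))^2$, and it leaves open whether some radius is optimal when $d\ge2$. Our bounds contain no measure of model capacity, hold in every dimension, and include lower bounds for the overfitting term. They settle the multivariate question for the unrestricted estimator, and show that for $s>1$ its worst-case bias has order $\delta$.

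In classification, Bungert, García Trillos and Murray (2023) showed that adversarial training is a nonlocal perimeter regularization. Morris, Murray and Stinson (2026) obtained finite-sample bounds by barrier arguments, for radii polynomially larger than $n^{-1/d}$. The link with optimal transport is due to Bhagoji et al. (2019) and Pydi and Jog (2020). Propositions 2.3 and 5.1 are regression counterparts of that link.

Dominating the noise by a total variation penalty is standard in denoising (Mammen and van de Geer, 1997; Hütter and Rigollet, 2016; Sadhanala et al., 2016). For $d\ge2$, our radii $\delta_n$ are the minimax matching distances of Leighton and Shor (1989) and Shor and Yukich (1991). In the plane we use the lattice-animal theorem of Ding and Wirth (2023), who credit its essence to Leighton, Shor and Talagrand. The exponent in $V_2$ corresponds to their correlation length for the random-field Ising model.

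### 1.2 Notation

Let $\Omega=[0,1]^d$. We write $\|\cdot\|$ for the Lebesgue $L^2(\Omega)$ norm, $\|\cdot\|_\mu$ for the $L^2$ norm under the law $\mu$ of $X$, and $\|\cdot\|_n$ for its empirical version. The total variation on $(0,1)^d$ is $\operatorname{TV}$. Positive and negative parts are $a^+$ and $a^-$. Throughout, $k=n\delta^d$, and $V_d$ and $\delta_n$ are as in the table.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, the attack norm, $s$, and the parameters $\Lambda,\sigma,\sigma_0$ below. They never depend on $n$ or $\delta$. Sections 2–5 state the results, and Section S1 proves them.

## 2 Problem Formulation

### 2.1 Setup and assumptions

We observe $n$ independent copies of $(X,Y)$. Fix $\Lambda\ge1$ and $0<\sigma_0\le\sigma/2$.

**Assumption 2.1 (Design and signal).** $Y=f^*(X)+\varepsilon$ with $|f^*|\le1$, and $X$ has a density $p$ on $\Omega$ with $1/\Lambda\le p\le\Lambda$.

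**Assumption 2.2 (Noise).** Almost surely, $\mathbb E[e^{t\varepsilon}\mid X]\le e^{\sigma^2t^2/2}$ for all real $t$, and $\mathbb E[|\varepsilon|\mid X]\ge\sigma_0$.

The noise may be asymmetric and may depend on $X$. Independent $N(0,\sigma^2)$ noise is allowed.

We use two signal classes.

- The Hölder ball $\mathcal H^s$ consists of functions whose partial derivatives of order at most $\ell=\lceil s\rceil-1$ are bounded by one, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant one in the Euclidean metric. For this class, $\gamma=\min\{2s/(s+1),1\}$.
- The ball $\mathcal{BV}$ is $\{f:|f|\le1,\ \operatorname{TV}(f)\le1\}$. For this class, $\gamma=1$. It contains $\mathcal H^1$.

### 2.2 Adversarial training over all functions

Fix any norm $|\cdot|$ on $\mathbb R^d$. Put $B(x)=\{x'\in\Omega:|x'-x|\le\delta\}$ and $B_i=B(X_i)$. Let $\mathcal F$ be the set of all Borel functions $\Omega\to[-1,1]$.

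An estimator is a bounded function of $x$ that is jointly measurable in $x$ and the data. An *adversarial training estimator* is one that minimizes (1) over $\mathcal F$. We measure its error by $\|\widehat f-f^*\|^2$ and by the larger adversarial error

$$
\mathcal E_\delta(\widehat f)=\int_\Omega\sup_{x'\in B(x)}(\widehat f(x')-f^*(x))^2\,dx .
$$

Section 3 proves upper bounds for the adversarial error and lower bounds for the clean error, so each bound applies to both.

### 2.3 Finite-dimensional formulation

**Proposition 2.3 (Tractable formulation).** The minimum of $L_n$ over $\mathcal F$ equals

$$
\min\Big\{\frac1n\sum_ir_i^2:\ r_i\ge(|Y_i|-1)^+,\quad r_i+r_j\ge|Y_i-Y_j|\ \text{ whenever }|X_i-X_j|\le2\delta\Big\}.
$$

If $\widehat r$ solves this program, then $f\in\mathcal F$ minimizes $L_n$ exactly when $|Y_i-f|\le\widehat r_i$ on $B_i$ for every $i$. A Lipschitz minimizer exists.

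Consider any linear space that is dense in $C(\Omega)$, such as the RKHS of a universal kernel or the span of ReLU units. By the proposition, its members in $\mathcal F$ have the same infimal loss as $\mathcal F$ itself. The problem thus describes unpenalized kernel machines and networks of unlimited width.

## 3 Prediction Error Rate

The first result is an oracle inequality. It allows an optimization error $\eta$, so it also covers approximate minimizers in the models just mentioned.

**Theorem 3.1 (Oracle inequality).** Suppose Assumptions 2.1 and 2.2 hold and $0<\delta\le1$. Every estimator $\widehat f\in\mathcal F$ with $\mathbb EL_n(\widehat f)\le\mathbb E\min_{\mathcal F}L_n+\eta$ satisfies

$$
\mathbb E\,\mathcal E_\delta(\widehat f)\lesssim\inf_{G}\big\{\|G-f^*\|^2+\delta\operatorname{TV}(G)\big\}+V_d(ck)+\frac1n+\eta .
$$

The constant $c$ depends only on $d$, the attack norm, $\Lambda$ and $\sigma/\sigma_0$.

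The first term is the approximation error of total variation regularization at level $\delta$. The next result shows that no choice of model avoids it when $s\le1$. It removes the capacity term from the lower bound of Peng (2026).

**Proposition 3.2 (A lower bound for every model).** Fix $s>0$, the uniform design, and independent $N(0,\sigma^2)$ noise. There are $c,\delta_0>0$ such that each $\delta\le\delta_0$ admits an $f^*\in\mathcal H^s$ with the following property. If $k\ge1$ and $V_d(ck)\le c\delta^{2s/(s+1)}$, then every estimator with $\mathbb EL_n(\widehat f)\le\mathbb EL_n(0)$ satisfies

$$
\mathbb E\|\widehat f-f^*\|^2\ge c\,\delta^{2s/(s+1)} .
$$

This covers every model containing zero, every nonnegative penalty vanishing at zero, and every data-driven radius that is at least $\delta$.

We now state the main result. For a class $\mathcal G$, let $\mathcal P(\mathcal G)$ be the set of laws that satisfy Assumptions 2.1 and 2.2 with $f^*\in\mathcal G$.

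**Theorem 3.3 (Sharp risk at every radius).** Let $\mathcal G$ be $\mathcal H^s$ for some $s>0$, or $\mathcal{BV}$. Let $0<\delta\le1$.

(i) Every adversarial training estimator satisfies
$$
\sup_{\mathcal P(\mathcal G)}\mathbb E\,\mathcal E_\delta(\widehat f)\lesssim\delta^\gamma+V_d(ck).
$$

(ii) There is a constant $\Lambda_0$ such that the following holds for each fixed $\Lambda\ge\Lambda_0$ and all large $n$. If $k\ge1$, every adversarial training estimator satisfies
$$
\sup_{\mathcal P(\mathcal G)}\mathbb E\|\widehat f-f^*\|^2\gtrsim\delta^\gamma+V_d(Ck).
$$
If $k<1$, some adversarial training estimator has worst-case risk of order one.

The lower bound uses only independent Gaussian noise. The distinction at $k=1$ is needed because very small balls cover little of $\Omega$, and a minimizer is arbitrary outside them.

**Corollary 3.4 (Best radius).** Under the conditions of Theorem 3.3(ii), every adversarial training estimator with $n^{-1/d}\le\delta\le1$ has worst-case risk $\gtrsim\delta_n^\gamma$. For a suitable constant $C$, every adversarial training estimator with $\delta=C\delta_n$ has worst-case risk $\lesssim\delta_n^\gamma$.

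The minimax rate over $\mathcal H^s$ is $n^{-2s/(2s+d)}$ (Stone, 1982). Comparing it with $\delta_n^\gamma$ gives a complete classification.

- If $d=1$ and $s\le1$, adversarial training attains the minimax rate.
- If $d=2$ and $s\le1$, it loses exactly the factor $(\log n)^{3s/(2s+2)}$.
- If $d\ge3$ or $s>1$, it loses a power of $n$.

Over $\mathcal{BV}$, the minimax risk has order $n^{-2/3}$ for $d=1$, and order at least $n^{-1/d}$ for $d\ge2$ (Hu et al., 2022). Adversarial training attains the first rate exactly and the second up to a logarithm.

For $d\ge2$, one radius works for all these classes. It depends on the noise only through the ratio $\sigma/\sigma_0$, because the premium scales with the noise that it has to suppress.

**Remark 3.5 (Comparison with kernel ridge regression).** Every estimator that is linear in the responses has worst-case risk $\gtrsim n^{-1/(d+1)}$ over $\mathcal{BV}$. This includes kernel ridge regression with any kernel and penalty chosen without the responses.

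The argument is of a classical type (Donoho and Johnstone, 1998). Take the uniform design and Gaussian noise, and divide $\Omega$ into cubes of side $h$. Choose one of the $1/h$ layers perpendicular to the first axis at random. Give its cubes independent symmetric values $\pm a$, where $a=1/(2d)$, and give all other cubes the value zero. This function lies in $\mathcal{BV}$, and the cube values are centered and uncorrelated with variance $a^2h$.

The average risk of a linear estimator depends only on these moments. It is therefore at least the Bayes risk for independent $N(0,a^2h)$ values, which is at least $(1/(a^2h)+nh^d/\sigma^2)^{-1}$ by Jensen's inequality. Now take $h\asymp n^{-1/(d+1)}$.

## 4 Uniform Error and Universal Consistency

Above the best radius, the error bound holds at every point.

**Theorem 4.1 (Sup-norm error).** Suppose Assumptions 2.1 and 2.2 hold, $d\ge2$, and $f^*\in\mathcal H^s$. There is a constant $C$ such that, if $n\ge2$ and $C\delta_n\le\delta\le1$, then with probability at least $1-C/n$ every minimizer of $L_n$ over $\mathcal F$ satisfies

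$$
\sup_{x\in\Omega}|\widehat f(x)-f^*(x)|^2\lesssim\delta^\gamma .
$$

With Corollary 3.4, this shows that the best squared sup-norm risk also has order $\delta_n^\gamma$. The minimax benchmark is $(\log n/n)^{2s/(2s+d)}$. For the unrestricted estimator and $\Lambda\ge\Lambda_0$, the question of Peng (2026) therefore has the following answer. When $d=2$ and $s\le1$, the best radius is optimal up to the factor $(\log n)^{s/(2s+2)}$, which cannot be removed. In all other multivariate cases the loss is polynomial.

Consistency needs no assumption on the design or on the noise level. The radius must satisfy the same conditions as the bandwidth of a histogram.

**Theorem 4.2 (Universal consistency).** For a deterministic sequence of radii $\delta=\delta(n)\in(0,1]$, the following are equivalent.

(a) $\delta\to0$ and $n\delta^d\to\infty$.

(b) For every law on $\Omega\times\mathbb R$ with $\mathbb EY^2<\infty$ and regression function $|f^*|\le1$, every sequence of adversarial training estimators satisfies $\mathbb E\|\widehat f-f^*\|_\mu^2\to0$.

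## 5 Signal Collapse

Xie and Huo (2026) computed the radius at which feature-space training returns the zero function. In input space the predictor collapses to a constant, and the threshold is a transport distance. For two measures of equal mass, let $W_\infty$ be the least $r$ for which they have a coupling supported on $\{|x-x'|\le r\}$.

**Proposition 5.1 (Exact collapse threshold).** Let $(X,Y)$ have any law on $\Omega\times\mathbb R$ with $0<\operatorname{Var}Y<\infty$ and $|\mathbb EY|<1$. Define $\nu_\pm(F)=\mathbb E[(Y-\mathbb EY)^\pm\mathbf 1_F(X)]$. The constant $\mathbb EY$ minimizes $\mathbb E\sup_{x\in B(X)}(Y-f(x))^2$ over $\mathcal F$ if and only if

$$
\delta\ge\tfrac12W_\infty(\nu_+,\nu_-).
$$

The proposition applies to the empirical law. There it says that a constant is optimal exactly when the positive and negative residuals can be matched within distance $2\delta$.

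## 6 Discussion

The premium that biases adversarial training is also enough to regularize it. For $s\le1$ and $\delta\ge C\delta_n$, Proposition 3.2 and Theorem 3.3 show that no model or penalty of the kind described above improves the worst-case order obtained by using none. At much smaller radii the unrestricted estimator fits the noise.

The results have three limits. We do not identify the constant inside $V_d$. The lower bound in Theorem 3.3 concerns deterministic radii and uses nonuniform designs, which is why $\Lambda$ must be large. Finally, for $s>1$ and the uniform design, our results only place the bias between $\delta^{2s/(s+1)}$ and $\delta$.

## S1 Proofs of Main Results

### S1.1 Proof of Proposition 2.3: Tractable formulation

For $f\in\mathcal F$, the numbers $r_i=\sup_{B_i}|Y_i-f|$ are feasible. Indeed, if $|X_i-X_j|\le2\delta$, the midpoint of $X_i$ and $X_j$ lies in both balls.

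Conversely, let $r$ be feasible and set

$$
f(x)=\max\Big\{-1,\ \max_i\big(Y_i-r_i-H\operatorname{dist}(x,B_i)\big)\Big\}.
$$

Then $f\in\mathcal F$, and $f\ge Y_j-r_j$ on $B_j$. For large $H$ we also have $f\le Y_j+r_j$ on $B_j$. Feasibility bounds the constant $-1$ and the terms with $B_i\cap B_j\ne\emptyset$, and every other $B_i$ is at positive distance from $B_j$. The two minima therefore agree. The characterization follows because $\widehat r$ is unique by strict convexity. ∎

In particular,

$$
\widehat f^{\max}(x)=\min\Big\{1,\min_{i:\,x\in B_i}(Y_i+\widehat r_i)\Big\}
$$

is an adversarial training estimator, and it equals one outside the balls. Under the uniform design with $f^*=0$ and small $\delta$,

$$
\mathbb E\|\widehat f^{\max}\|^2\ge(1-C\delta^d)^n. \tag{2}
$$

Peng (2026, Theorem 3) gives a related bound in the sup-norm.

### S1.2 Tools for the rate proofs

**The grid.** Let $J$ be the least power of two such that $\|x\|_\infty\le2/J$ implies $|x|\le\delta$. Put $\rho=1/J$ and $m=n\rho^d$, so that $\rho\asymp\delta$ and $m\asymp k$. Partition $\Omega$ into $J^d$ *cells* of side $\rho$. Cells that share a face are adjacent, written $Q\sim Q'$. We use two geometric facts.

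- The ball $B(x)$ contains the cell of $x$ and all adjacent cells.
- It meets only cells within $K$ steps of that cell in each coordinate, where $K$ depends only on the norm.

We identify a vector $v=(v_Q)$ with a step function and set

$$
D(v)=\sum_{Q\sim Q'}|v_Q-v_{Q'}|.
$$

Let $v_Q^{\max}$ and $v_Q^{\min}$ be the extremes of $v$ over $Q$ and its adjacent cells, and put $o_Q(v)=v_Q^{\max}-v_Q^{\min}$. For each cell define

$$
N_Q=\#\{i:X_i\in Q\},\qquad S_Q=\sum_{X_i\in Q}\varepsilon_i,\qquad P_Q=\min\Big\{\sum_{X_i\in Q}\varepsilon_i^+,\sum_{X_i\in Q}\varepsilon_i^-\Big\}.
$$

The discrete premium is $\Pi(v)=n^{-1}\sum_QP_Q\,o_Q(v)$.

Call $Q$ *regular* if $m/(2\Lambda)\le N_Q\le2\Lambda m$ and $P_Q\ge\sigma_0m/(4\Lambda)$. The noise is conditionally centered, so each sum in $P_Q$ has mean at least $\sigma_0m/(2\Lambda)$. The second moments of its terms total at most $\Lambda\sigma^2m$. Chernoff's bound and the lower-tail Bernstein inequality for nonnegative variables give

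$$
\mathbb P(Q\text{ is not regular})\le Ce^{-cm}. \tag{3}
$$

A *block* of side $b$ is a dyadic cube of $b^d$ cells. For a block $A$, let $D_A$ be the part of $D$ that comes from edges inside $A$. For a set $I$ of cells in $A$, let $\partial_AI$ be its edge boundary in $A$, and let $\partial I$ be its edge boundary in $\mathbb Z^d$. Write $Z(I)=\sum_{Q\in I}Z_Q$.

We use three published results.

**(F1)** (Bollobás and Leader, 1991.) If $1\le|I|\le b^d/2$, then $|\partial_AI|\ge c|I|^{1-1/d}$.

**(F2)** (Generic chaining and Talagrand's majorizing measure theorem; Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Let $S$ have independent centered sub-Gaussian coordinates with variance proxy $a^2$. Let $Z$ be standard Gaussian, and let $T$ be a bounded set containing zero. With probability at least $1-2e^{-u^2}$,

$$
\sup_{v\in T}\langle S,v\rangle\le Ca\Big(\mathbb E\sup_{v\in T}\langle Z,v\rangle+u\sup_{v\in T}\|v\|_{\ell^2}\Big).
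$$

**(F3)** (Ding and Wirth, 2023, Theorem 1.6.) For independent standard Gaussians on $\mathbb Z^2$, let $\mathcal S_N$ be the maximum of $Z(I)/|\partial I|$ over connected sets with $0\in I\subseteq[-N,N]^2$. Then $\mathbb E\mathcal S_N\asymp(\log N)^{3/4}$ for $N\ge3$.

**Lemma S1.1 (Size of the total variation ball).** For a block $A$ of side $b\ge2$, let $T_A=\{v\in\mathbb R^A:\sum_Qv_Q=0,\ D_A(v)\le1\}$. Its Gaussian width $w_b=\mathbb E\sup_{T_A}\langle Z,v\rangle$ and its $\ell^2$ radius $r_b$ satisfy

$$
w_b\lesssim\begin{cases}b^{1/2},&d=1,\\(\log b)^{3/4},&d=2,\\(\log b)^{1/2},&d\ge3,\end{cases}
\qquad
r_b\lesssim\begin{cases}b^{1/2},&d=1,\\1,&d\ge2.\end{cases}
$$

*Proof.* Decompose $v$ into its level sets above and below a median. By the coarea formula, $T_A$ lies in the convex hull of the vectors

$$
\pm\frac{\mathbf 1_I-|I|/b^d}{|\partial_AI|},\qquad1\le|I|\le b^d/2. \tag{4}
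$$

With (F1), this gives the bound on $r_b$. It also gives the Poincaré inequality $\sum_{Q\in A}|v_Q-\bar v|\lesssim bD_A(v)$, where $\bar v$ is the mean of $v$ on $A$.

Let $v^{(\ell)}$ be $v$ averaged over blocks of side $\ell$. For $v\in T_A$, telescoping and the Poincaré inequality on these blocks give

$$
\langle Z,v\rangle=\sum_{\ell=2,4,\dots,b}\langle Z^{(\ell/2)},v-v^{(\ell)}\rangle\lesssim\sum_\ell\ell\,\|Z^{(\ell/2)}\|_\infty .
$$

Hence $w_b\lesssim\sum_\ell\ell^{1-d/2}\sqrt{\log(4b/\ell)}$, which proves the claim for $d\ne2$.

Now let $d=2$, and take $I$ as in (4). A row of $A$ that meets $I$ contributes at most two edges to $\partial I\setminus\partial_AI$. Such a row either contains an edge of $\partial_AI$ or lies in $I$, and at most $|I|/b\le|I|^{1/2}$ rows lie in $I$. The same holds for columns, so (F1) gives $|\partial I|\lesssim|\partial_AI|$.

Extend $Z$ to $\mathbb Z^2$ and split $I$ into connected components. This bounds $\max_I|Z(I)|/|\partial I|$ by the maximum of $2b^2$ variables, each distributed as $\mathcal S_{2b}$. Each is a 1-Lipschitz function of $Z$, because $|I|^{1/2}\le|\partial I|$. By (F3) and Gaussian concentration, the expected maximum is $\lesssim(\log b)^{3/4}$. The centering in (4) adds at most $Cb\,\mathbb E|\bar Z|\lesssim1$. ∎

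The next lemma splits the noise into a part that the premium absorbs and a small remainder. Let $D_{\rm reg}$ be the part of $D$ that comes from edges between regular cells, and put $t_0=\sigma_0/(16d\Lambda)$.

**Lemma S1.2 (Noise cancellation).** Let $k\ge1$ and $0<t\le t_0$. There is a random step function $\xi$ such that, for every $v$,

$$
\sum_Q(S_Q-m\xi_Q)v_Q\le tm\,D_{\rm reg}(v),
\qquad\text{and}\qquad
\mathbb E\|\xi\|^2\lesssim R_n:=V_d(ck)+\frac1n .
$$

The constants may depend on $t$.

*Proof.* **Step 1: good blocks.** Call a block $A$ *good* if all its cells are regular and $\sup_{T_A}\langle S,v\rangle\le tm$. Call it *bad* otherwise. Let $\bar S_A$ be the mean of $S_Q$ over $A$. On a good block,

$$
\sum_{Q\in A}(S_Q-\bar S_A)v_Q\le tm\,D_A(v)\quad\text{for all }v. \tag{5}
$$

For a small constant $c_1$, let $\beta$ equal $c_1m$ if $d=1$, $\exp(c_1m^{2/3})$ if $d=2$, and $\exp(c_1m)$ if $d\ge3$. Let $b_0$ be the largest power of two not exceeding $\min\{J,\max\{1,\beta\}\}$.

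Let $A$ have side $2\le b\le b_0$. Condition on a design with $N_Q\le2\Lambda m$ throughout $A$. Then (F2) applies with $a^2=2\Lambda\sigma^2m$. By Lemma S1.1, its width term is at most $tm/2$ when $c_1$ is small. Together with (3), this gives

$$
\mathbb P(A\text{ is bad})\le Cb^de^{-cm}+2e^{-cm/r_b^2},
$$

with $c$ independent of $c_1$. After decreasing $c_1$ and then $c$,

$$
\mathbb P(A\text{ is bad})\le q_b:=\begin{cases}Ce^{-cm/b},&d=1,\\Ce^{-cm},&d\ge2.\end{cases} \tag{6}
$$

**Step 2: an adaptive partition.** Start from the blocks of side $b_0$. Repeatedly split each bad block of side greater than one into its $2^d$ children. Every final block is good or is a single cell. Set $\xi=\bar S_A/m$ on each final block $A$. Single cells contribute zero to $\sum_Q(S_Q-m\xi_Q)v_Q$, so summing (5) proves the first claim.

**Step 3: the remainder.** Fix $Q$, and let $A_b$ be the block of side $b$ that contains it. By construction,

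$$
m^2\xi_Q^2\le\bar S_{A_{b_0}}^2+\sum_{b<b_0}\bar S_{A_b}^2\mathbf 1\{A_{2b}\text{ is bad}\},
$$

where $b$ runs over powers of two. Conditional sub-Gaussianity and $m\gtrsim1$ give $\mathbb E\bar S_{A_b}^4\lesssim(m/b^d)^2$. By Cauchy–Schwarz,

$$
\mathbb E\xi_Q^2\lesssim\frac1{mb_0^d}+\sum_{b<b_0}\frac{\sqrt{q_{2b}}}{mb^d}.
$$

The first term equals $1/n$ if $b_0=J$, and is $\lesssim V_d(ck)$ otherwise. For $d\ge2$ the sum is $\lesssim e^{-cm}$. For $d=1$ it is $\lesssim m^{-2}\sum_b(m/b)e^{-cm/b}\lesssim m^{-2}$. ∎

When $t=t_0$, the exponents in this proof involve $\sigma$ and $\sigma_0$ only through their ratio. We take $c$ in $R_n$ small enough that the terms $e^{-cm}$ below are $\lesssim R_n$. For $k\ge1$ we also have

$$
R_n\lesssim V_d(ck)+\delta^2. \tag{7}
$$

Indeed, $1/n\le\delta^2$ if $d\ge2$, and $1/n=\delta/k\le\delta^2+k^{-2}$ if $d=1$.

**Lemma S1.3 (Basic inequality).** Let $k\ge1$ and $0<t\le t_0$. Let $\widehat f$ be any estimator, and let $\theta$ be a random step function with $\inf_Q\widehat f\le\theta_Q\le\sup_Q\widehat f$ and $\mathbb E\|\theta\|^2<\infty$. For every deterministic step function $g$,

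$$
\tfrac12\mathbb E\|\theta-f^*\|_n^2+\tfrac12\mathbb E\Pi(\theta)
\le\mathbb EL_n(\widehat f)-\mathbb E\varepsilon^2+2t\rho^dD(g)+C\sqrt{R_n\,\mathbb E\|\theta-g\|^2}.
$$

*Proof.* Let $X_i\in Q$. By convexity, the $i$th loss is at least $(Y_i-\theta_{Q'})^2$ whenever $Q'=Q$ or $Q'\sim Q$. We average two such bounds. The first uses $\theta_Q$. The second uses $\theta_Q^{\min}$ if $\varepsilon_i\ge0$ and $\theta_Q^{\max}$ otherwise. Expanding both around $f^*(X_i)$, and dropping the squared deviation in the second, shows that the loss is at least

$$
\varepsilon_i^2-2\varepsilon_i(\theta_Q-f^*(X_i))+\tfrac12(\theta_Q-f^*(X_i))^2+\varepsilon_i^+(\theta_Q-\theta_Q^{\min})+\varepsilon_i^-(\theta_Q^{\max}-\theta_Q).
$$

Summing over $i$ gives

$$
L_n(\widehat f)\ge\frac1n\sum_i\big[\varepsilon_i^2-2\varepsilon_i(g-f^*)(X_i)\big]+\tfrac12\|\theta-f^*\|_n^2+\Pi(\theta)-\frac2n\sum_QS_Q(\theta_Q-g_Q).
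$$

By Lemma S1.2,

$$
\frac2n\sum_QS_Q(\theta_Q-g_Q)\le2\|\xi\|\,\|\theta-g\|+2t\rho^d\big(D_{\rm reg}(\theta)+D(g)\big).
$$

We have $D_{\rm reg}(\theta)\le d\sum_{Q\text{ regular}}o_Q(\theta)$, so the choice of $t_0$ gives $2t\rho^dD_{\rm reg}(\theta)\le\Pi(\theta)/2$. Now take expectations. ∎

**Lemma S1.4 (Comparison functions).** For a step function $g\in\mathcal F$, let $\omega_g(x)=\sup_{B(x)}|g-g(x)|$. Then

$$
\mathbb EL_n(g)-\mathbb E\varepsilon^2\le\|g-f^*\|_\mu^2+(2\sigma+6)\int\omega_g\,d\mu,
\qquad\int\omega_g\,dx\lesssim\rho^dD(g).
$$

If $g$ consists of the cell averages of some $G\in\mathcal F$, then $\|g-G\|^2+\rho^dD(g)\lesssim\delta\operatorname{TV}(G)$.

*Proof.* The loss at $(X,Y)$ is at most $(|Y-g(X)|+\omega_g(X))^2$. Here $\omega_g\le2$ and $\mathbb E[|Y-g(X)|\mid X]\le\sigma+2$, which gives the first bound. For the second, $\omega_g(x)$ is at most the sum of $|g_Q-g_{Q'}|$ over edges within $K$ cells of $x$. The last claim follows from $|g-G|\le2$ and the $L^1$ Poincaré inequality, applied on each cell and on each union of two adjacent cells. ∎

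### S1.3 Proof of Theorem 3.1: Oracle inequality

The left side is at most four, so we may assume $k\ge1$. Truncating $G$ to $[-1,1]$ increases neither term in the infimum, so assume $G\in\mathcal F$. Let $g$ consist of its cell averages, and put $\mathcal A=\|G-f^*\|^2+\delta\operatorname{TV}(G)$.

Let $\theta_Q$ be whichever of $\inf_Q\widehat f$ and $\sup_Q\widehat f$ is farther from $g_Q$. Put $U=\mathbb E\|\theta-g\|^2$. Treating regular and irregular cells separately gives

$$
U\le2\Lambda\,\mathbb E\|\theta-g\|_n^2+Ce^{-cm}\lesssim\mathbb E\|\theta-f^*\|_n^2+\mathcal A+R_n .
$$

Since $\mathbb EL_n(\widehat f)\le\mathbb EL_n(g)+\eta$, Lemma S1.3 with $t=t_0$ and Lemma S1.4 yield

$$
U\lesssim\mathcal A+\eta+R_n+\sqrt{R_nU}.
$$

Hence $U\lesssim\mathcal A+\eta+R_n$.

For $x'\in B(x)$,

$$
|\widehat f(x')-f^*(x)|\le|\theta-g|(x')+\omega_g(x)+|g-f^*|(x).
$$

Each ball meets only cells within $K$ steps of its center, and $\omega_g^2\le2\omega_g$. Therefore $\mathbb E\,\mathcal E_\delta(\widehat f)\lesssim U+\mathcal A$. ∎

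### S1.4 Proof of Proposition 3.2: A lower bound for every model

A small training loss forces a small premium, and a function with a small premium cannot follow an oscillation. The next lemma makes this precise.

**Lemma S1.5 (Testing against an oscillation).** Let $k\ge1$, and let the noise be independent $N(0,\sigma^2)$. Let $\zeta:[0,1]\to[-1,1]$ be Lipschitz with $\zeta(0)=\zeta(1)=0$, regarded as a function of $x_1$. Suppose that $p\ge1$ on $\{j\rho\le x_1<(j+1)\rho\}$ whenever $\zeta(j\rho)\ne0$. Let $\theta$ consist of the cell averages of an estimator $\widehat f$, and suppose $\mathsf e^2:=\mathbb E\|\theta-f^*\|^2\le1$. Then, for $0<t\le t_0$ and every deterministic step function $g$,

$$
\frac{\sigma\rho}6\Big(\Big|\int f^*\zeta'\Big|-\mathsf e\|\zeta'\|\Big)
\le2\big(\mathbb EL_n(\widehat f)-\sigma^2\big)+4t\rho^dD(g)+2\|g-f^*\|^2+2\mathsf e^2+CR_n. \tag{8}
$$

*Proof.* Summation by parts gives $\rho|\int\theta\zeta'|\le\rho^d\sum_Qo_Q(\theta)$, where the sum is over cells on which $p\ge1$. On such a cell, both sums defining $P_Q$ have mean greater than $\sigma m/3$. As in (3), it follows that $\mathbb P(P_Q<\sigma m/6)\le2e^{-cm}$. Apply Cauchy–Schwarz on these exceptional events, using $\mathbb E\|\theta\|^2\le4$, to obtain

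$$
\frac{\sigma\rho}6\,\mathbb E\Big|\int\theta\zeta'\Big|\le\mathbb E\Pi(\theta)+Ce^{-cm}.
$$

By Lemma S1.3 and Young's inequality,

$$
\mathbb E\Pi(\theta)\le2(\mathbb EL_n(\widehat f)-\sigma^2)+4t\rho^dD(g)+\mathbb E\|\theta-g\|^2+CR_n .
$$

The triangle inequality gives (8). ∎

Cell averaging is an $L^2$ contraction. If $f^*$ depends only on $x_1$, it follows that

$$
(\mathbb E\|\widehat f-f^*\|^2)^{1/2}\ge\mathsf e-\rho\|\partial_1f^*\|_\infty. \tag{9}
$$

**Main proof.** Let $1/h$ be an integer and put $a=c_sh^s$. Choose the constant $c_s$ so that $f^*(x)=a\cos(2\pi x_1/h)$ lies in $\mathcal H^s$ for every such $h$. Then choose $h\asymp\delta^{1/(s+1)}$ with $ah\le\sigma\rho/22$.

Apply (8) with $g=0$ and $\zeta=\sin(2\pi x_1/h)$. Here $\int f^*\zeta'=\pi a/h$ and $\|\zeta'\|=\sqrt2\pi/h$, while $\mathbb EL_n(\widehat f)-\sigma^2\le a^2/2$. If $\mathsf e\le a/2$, then

$$
3a^2<\frac{\sigma\rho a}{7h}\le\frac52a^2+CR_n .
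$$

Since $a^2\asymp\delta^{2s/(s+1)}$, this contradicts (7) and the hypothesis on $V_d$ when $c$ and $\delta_0$ are small. Thus $\mathsf e>a/2$. Also $\rho\|\partial_1f^*\|_\infty=2\pi a\rho/h\le a/4$ for small $\delta$. By (9), the risk is at least $a^2/16$. ∎

### S1.5 Proof of Theorem 3.3: Sharp risk at every radius

**Proof strategy.** Two further lower bounds are needed. The first shows that smoothness beyond Lipschitz does not reduce the bias, because the estimator places its variation where the design is sparse. The second constructs functions that fit pure noise. We then check that at each radius one of our constructions gives the whole lower bound.

**Lemma S1.6 (Saturation).** Let $f^*(x)=x_1$, with independent $N(0,\sigma^2)$ noise. There are constants $\Lambda_1,c,\delta_0$ with the following property. If $\delta\le\delta_0$, $k\ge1$ and $V_d(ck)\le c\delta$, then for some density in $[1/\Lambda_1,\Lambda_1]$ every adversarial training estimator has $\mathbb E\|\widehat f-f^*\|^2\ge c\delta$.

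*Proof.* Let $\lambda\le1/2$ be a positive constant, chosen below. Let $h$ be a power of $1/2$ with $h^2\le\lambda\rho<4h^2$. For small $\delta$, the number $h/4$ is a multiple of $\rho$ and exceeds $K\rho$.

On each interval $jh\le x_1<(j+1)h$, set $p=\lambda$ on the first half and $p=2-\lambda$ on the second half. Take

$$
g(x)=h\lfloor x_1/h+3/4\rfloor,\qquad\zeta=(\sin(2\pi x_1/h))^-,\qquad t=\min\{t_0,\lambda\},
$$

where $t_0$ is computed with $\Lambda_1=1/\lambda$. The staircase $g\in\mathcal F$ jumps only at the centers of the sparse halves. Hence

$$
|g-f^*|\le h,\qquad\int\omega_g\,d\mu\le2K\lambda\rho,\qquad\rho^dD(g)=\rho .
$$

The function $\zeta$ vanishes on the sparse halves, and it satisfies $|\int f^*\zeta'|=1/\pi$ and $\|\zeta'\|=\pi/h$.

Suppose $\mathsf e\le h/20$. Since $L_n(\widehat f)\le L_n(g)$, inequality (8) and Lemma S1.4 give

$$
\sigma\rho/40\le C_0\lambda\rho+CR_n,
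$$

where $C_0$ depends only on $\sigma$ and $K$. Fix $\lambda\le\sigma/(100C_0)$. By (7), the display is false when $c$ and $\delta_0$ are small. Thus $\mathsf e>h/20$, and (9) finishes the proof because $h\asymp\sqrt\delta$. ∎

**Lemma S1.7 (Overfitting).** Let $f^*=0$, with independent $N(0,\sigma^2)$ noise. Let $p=1/\Lambda$ on $\{x_1<1/2\}$ and $p=2-1/\Lambda$ elsewhere. There is a constant $C_1$, *independent of $\Lambda$*, with the following property. If $\delta$ is small, $k\ge1$ and $V_d(C_1k/\Lambda)\ge\delta^{3/2}$, then every adversarial training estimator satisfies $\mathbb E\|\widehat f\|^2\gtrsim V_d(C_1k/\Lambda)$.

*Proof.* In this proof, only the implicit constants and $R_n$ depend on $\Lambda$. Put $m'=m/\Lambda$ and $\Delta=\mathbb E[L_n(0)-\min_{\mathcal F}L_n]$. Lemma S1.3, with $g=0$ and $\theta$ the cell averages of $\widehat f$, gives

$$
\mathbb E\|\widehat f\|^2\gtrsim\Delta^2/R_n\gtrsim\Delta^2. \tag{10}
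$$

**Step 1: isolated observations.** Call $i$ isolated if the first coordinate of $X_i$ is below $1/4$, $\varepsilon_i\ge1$, and no other input is within $2\delta$ of $X_i$. This event has probability $\gtrsim e^{-Cm'}$. Compared with zero, the indicator of the union of the isolated balls lowers each isolated loss by at least one and changes no other loss. Hence $\Delta\gtrsim e^{-Cm'}$.

By (10), this proves the lemma for $d\ge3$. It also proves it for $d\le2$ when $m'\le m_0$, for any fixed $m_0$. Assume from now on that $d\le2$ and $m'>m_0\ge1$.

**Step 2: raising the predictor on a set.** Let $A$ be a cube of $b^d$ cells, not necessarily dyadic. Let $A^*$ be its enlargement by $K$ layers of cells, and suppose $A^*\subseteq\Omega\cap\{x_1<1/2\}$. For a set $I$ of cells in $A$, say that $i$ *straddles* $I$ if $B_i$ meets both $I$ and its complement. Define

$$
\Gamma_A=\max_{I\subseteq A}\Big\{S(I)-2\sum_{i\text{ straddles }I}|\varepsilon_i|\Big\}\ge0 .
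$$

Let $I$ attain the maximum, and consider the predictor $a\mathbf 1_I$ with $0<a\le1$. Each straddling loss is at most $(|\varepsilon_i|+a)^2$, and every other loss equals $(\varepsilon_i-a\mathbf 1_I(X_i))^2$. Compared with zero, the total loss therefore falls by at least

$$
2a\Gamma_A-a^2\sum_{Q\in A^*}N_Q .
$$

Suppose that $\mathbb E\Gamma_A\ge\sigma m'$ and $b+2K\le J/2$. Take $a=\min\{1,\sigma\}(b+2K)^{-d}$, and repeat the construction in $\asymp(J/b)^d$ disjoint copies of $A^*$. No ball meets two of the cubes $A$, so the gains add. This gives

$$
\Delta\gtrsim b^{-2d}. \tag{11}
$$

**Step 3: choosing the cube.** For $d=1$, compare $I=A$ with $I=\emptyset$. A binomial variable $N$ with mean at least one has $\mathbb E\sqrt N\ge c\sqrt{\mathbb EN}$. Therefore

$$
\mathbb E\Gamma_A\ge\mathbb ES(A)^+-C\sigma m'\ge c\sigma\sqrt{bm'}-C\sigma m' .
$$

This is at least $\sigma m'$ for $b=\lceil C_2m'\rceil$ with $C_2$ large.

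For $d=2$, put

$$
H=\max_{\emptyset\ne I\subseteq A}\frac{S(I)}{|\partial I|},\qquad W=\max_{Q\in A^*}\sum_{X_i\in Q}|\varepsilon_i|.
$$

The observations that straddle $I$ occupy at most $C|\partial I|$ cells. Since $\Gamma_A\ge0$ and $|\partial I|\ge1$, it follows that $\Gamma_A\ge H-CW$. Each sum in $W$ has moment generating function at most $e^{2m'}$ at $1/\sigma$, so

$$
\mathbb EW\le2\sigma\big(m'+\log(b+2K)\big).
$$

In distribution, $S_Q=\sigma\sqrt{N_Q}Z_Q$, with standard Gaussians $Z_Q$ independent of each other and of the design. The maximum $H$ is convex in $S$, and $\mathbb E\sqrt{N_Q}$ is the same for all $Q\in A$. For odd $b\ge7$, Jensen's inequality given $Z$ and (F3) yield

$$
\mathbb EH\ge c\sigma\sqrt{m'}(\log b)^{3/4}.
$$

Choose $b$ odd with $C_2m'^{2/3}\le\log b\le2C_2m'^{2/3}$. Then

$$
\mathbb E\Gamma_A\ge\sigma\big(cC_2^{3/4}m'-Cm'-CC_2m'^{2/3}\big)\ge\sigma m',
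$$

provided that first $C_2$ and then $m_0$ are taken large.

**Step 4: conclusion.** Take $C_1$ so large that $V_1(C_1k/\Lambda)\le b^{-2}$ when $d=1$, and $V_2(C_1k/\Lambda)\le b^{-8}$ when $d=2$. The hypothesis then gives $b\le\delta^{-3/4}$. Hence $b+2K\le J/2$ for small $\delta$, and (11) holds.

For $d=2$, (10) and (11) give risk $\gtrsim b^{-8}$. For $d=1$ we have $k\asymp b$, so $1/n=\delta/k\lesssim b^{-2}$ and $R_n\lesssim b^{-2}$. Then (10) and (11) give risk $\gtrsim b^{-2}$. ∎

**Main proof.** (i) For $\mathcal{BV}$, and for $\mathcal H^s$ with $s\ge1$, take $G=f^*$ in Theorem 3.1. For $s<1$, let $G$ average $f^*$ over cubes of side $h\asymp\delta^{1/(s+1)}$. Then

$$
\|G-f^*\|^2+\delta\operatorname{TV}(G)\lesssim h^{2s}+\delta h^{s-1}\asymp\delta^\gamma .
$$

The term $1/n$ is absorbed by (7) when $k\ge1$, and the claim is trivial when $k<1$.

(ii) The case $k<1$ follows from (2). Let $k\ge1$. Since $\mathcal H^1\subseteq\mathcal{BV}$, it suffices to treat $\mathcal H^s$.

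Use Proposition 3.2 if $s\le1$, and Lemma S1.6 if $s>1$. They provide constants $c_2$ and $\Lambda_1$, independent of $\Lambda$, such that the worst-case risk is $\gtrsim\delta^\gamma$ whenever $\Lambda\ge\Lambda_1$, $\delta$ is small and $V_d(c_2k)\le c_2\delta^\gamma$.

Set $\Lambda_0=\max\{\Lambda_1,C_1/c_2\}$ and $V=V_d(C_1k/\Lambda)$. For $\Lambda\ge\Lambda_0$ we have $V\ge V_d(c_2k)$. Let $\delta\le\delta_0$, with $\delta_0$ small.

- If $V\le c_2\delta^\gamma$, the bias bound applies. The risk is $\gtrsim\delta^\gamma\gtrsim\delta^\gamma+V$.
- If $V>c_2\delta^\gamma$, then $V\ge\delta^{3/2}$ and Lemma S1.7 applies. The risk is $\gtrsim V\gtrsim\delta^\gamma+V$.

Finally, let $\delta>\delta_0$. The loss increases with the radius, so a minimizer at radius $\delta$ has loss at most $L_n(0)$ at radius $\delta_0$. For large $n$, Proposition 3.2 at radius $\delta_0$ bounds its worst-case risk below by a constant. ∎

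### S1.6 Proof of Corollary 3.4: Best radius

For $d=1$, minimize $\delta^\gamma+(n\delta)^{-2}$ over $\delta$.

For $d\ge2$, a large multiple of $\delta_n$ makes $V_d(ck)\le1/n$, which gives the upper bound. For the lower bound, fix a small constant $c_3$. If $\delta\ge c_3\delta_n$, the bias term is $\gtrsim\delta_n^\gamma$. If $\delta<c_3\delta_n$, then $V_d(Ck)\ge n^{-\gamma/(2d)}\gtrsim\delta_n^\gamma$. ∎

### S1.7 Proof of Theorem 4.1: Sup-norm error

**Proof strategy.** We lower $\widehat f$ where it exceeds a cone placed near its largest error. Optimality gives an inequality for the level sets of the excess. The truncation method of Stampacchia (1965) then bounds its height.

We may assume that $\delta$ is small. If $s>1$, then $f^*$ is Lipschitz and we replace $s$ by one. Put $h=\delta^{1/(s+1)}$.

**Step 1: a good event.** When $\delta\ge C\delta_n$ with $C$ large, $m$ exceeds a large multiple of $\log n$, and $b_0=J$ in Lemma S1.2 with $t=t_0$. Since $\mathbb E[\varepsilon^\pm\mid X]\ge\sigma_0/2$, Cauchy–Schwarz gives

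$$
\mathbb P(\pm\varepsilon>\sigma_0/4\mid X)\ge\sigma_0^2/(16\sigma^2).
$$

By (6), Bernstein's inequality and a union bound, the following hold with probability at least $1-C/n$.

- The whole cube $\Omega$ is a good block.
- The sample mean of the noise satisfies $|\bar\varepsilon|\lesssim\sqrt{\log n/n}\lesssim h^s$.
- Every cell has $\sum_{X_i\in Q}|\varepsilon_i|\le Cm$.
- Every cell contains at least $cm$ observations with $\varepsilon_i<-\sigma_0/4$, and at least $cm$ with $\varepsilon_i>\sigma_0/4$.

We work on this event.

**Step 2: the cone.** Let $M=\sup|\widehat f-f^*|\le2$. Fix a small constant $\kappa\le\min\{1/2,\sigma_0/8\}$. We may assume $M\ge C_3h^s$, with $C_3$ large in terms of $\kappa$. Then $|\bar\varepsilon|\le\kappa M$, and

$$
|f^*(x)-f^*(x')|\le\frac{\kappa M}8\Big(1+\frac{|x-x'|}h\Big)\quad\text{for all }x,x'.
$$

After changing all signs if necessary, there is a point $x_0$ with $\widehat f(x_0)-f^*(x_0)\ge(1-\kappa/4)M$. For $z\ge0$ define

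$$
\psi(x)=f^*(x_0)+(1-\kappa/2)M+M|x-x_0|/h+z,\qquad u=(\widehat f-\psi)^+ .
$$

The function $u$ vanishes where $|x-x_0|\ge h$. On each $B_i$, the oscillation of $\psi$ is at most $\omega=2M\delta/h$, and

$$
\psi\ge f^*(X_i)+(1-\kappa)M,\qquad\widehat f\ge f^*(X_i)-(1+\kappa)M. \tag{12}
$$

**Step 3: the first variation.** For $0\le\tau\le1$, the function $\widehat f-\tau u$ belongs to $\mathcal F$. Let $\ell_i$ and $U_i$ be the infimum and supremum of $\widehat f$ on $B_i$, and let $\underline u_i$ and $\overline u_i$ be those of $u$. The $i$th loss is $\max\{U_i-Y_i,Y_i-\ell_i\}^2$.

The perturbation lowers $U_i$ by at least $\tau\alpha_i$ and lowers $\ell_i$ by at most $\tau\beta_i$, where

$$
\alpha_i=(U_i-\sup\nolimits_{B_i}\psi)^+\ge\overline u_i-\omega,\qquad\beta_i=(\ell_i-\inf\nolimits_{B_i}\psi)^+\le\underline u_i+\omega .
$$

Let $2\dot\ell_i$ be the right derivative of the $i$th loss at $\tau=0$. It vanishes if $\overline u_i=0$, so suppose $\overline u_i>0$.

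We always have $\dot\ell_i\le(Y_i-\ell_i)^+\beta_i\le\varepsilon_i^+\beta_i$, because $\beta_i>0$ implies $\ell_i>f^*(X_i)$. If $\varepsilon_i<-\kappa M$, then (12) gives $Y_i<(U_i+\ell_i)/2$ and $U_i-Y_i\ge\varepsilon_i^-+M/2$. In that case $\dot\ell_i\le-(\varepsilon_i^-+M/2)\alpha_i$.

Since $\kappa M\le\sigma_0/4$, every case satisfies

$$
\dot\ell_i\le\varepsilon_i^+\underline u_i-\varepsilon_i^-\overline u_i-\frac M2\mathbf 1\{\varepsilon_i<-\sigma_0/4\}\,\overline u_i+\kappa M\overline u_i+(|\varepsilon_i|+1)\,\omega\,\mathbf 1\{\overline u_i>0\}.
$$

Set $\theta_Q=\sup_Qu$. If $X_i\in Q$, then $\underline u_i\le\theta_Q^{\min}$ and $\overline u_i\ge\theta_Q^{\max}$. By regularity and (5) for the block $\Omega$, the first two terms sum to at most

$$
\sum_Q\big(S_Q\theta_Q-P_Qo_Q(\theta)\big)\le m|\bar\varepsilon|\sum_Q\theta_Q-3t_0mD(\theta).
$$

The next two terms sum to at most $(-c+C\kappa)mM\sum_Q\theta_Q$. The last terms sum to at most $Cm\omega\,\#\{Q:\theta_Q>0\}$. Optimality gives $\sum_i\dot\ell_i\ge0$, so for small $\kappa$,

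$$
M\sum_Q\theta_Q+D(\theta)\lesssim\frac{M\delta}h\,\#\{Q:\theta_Q>0\}. \tag{13}
$$

**Step 4: iteration over levels.** Let $\theta^0$ be the vector for $z=0$. The vector for general $z$ is then $(\theta^0-z)^+$. Put

$$
N(z)=\#\{Q:\theta_Q^0>z\},\qquad\Phi(z)=\int_z^\infty N(y)\,dy=\sum_Q(\theta_Q^0-z)^+ .
$$

We have $N(0)\le C(h/\delta)^d\le J^d/2$. By (F1) and the coarea formula, $\Phi(z)\lesssim N(z)^{1/d}D((\theta^0-z)^+)$. Thus (13) gives both

$$
\Phi\lesssim(\delta/h)N\qquad\text{and}\qquad\Phi\lesssim(M\delta/h)N^{1+1/d}.
$$

Their geometric mean is $\Phi\le HN^{1+q}$, with $q=1/(2d)$ and $H=C\sqrt M\,\delta/h$.

Since $\Phi'=-N$, the function $\Phi^{q/(1+q)}$ decreases at rate at least $cH^{-1/(1+q)}$ until it vanishes. It follows that

$$
\max_Q\theta_Q^0\lesssim HN(0)^q\lesssim\sqrt{M\delta/h}.
$$

The cell containing $x_0$ has $\theta_Q^0\ge\kappa M/4$. Therefore $M\lesssim\delta/h=h^s=\delta^{\gamma/2}$. ∎

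### S1.8 Proof of Theorem 4.2: Universal consistency

Assume (a), and write $\varepsilon=Y-f^*(X)$. Let $\mathbb P_n$ and $\mathbb P$ denote empirical and population averages. Taking the supremum over step functions $\theta\in\mathcal F$,

$$
\mathbb E\sup_\theta\big|(\mathbb P_n-\mathbb P)(\theta^2-2Y\theta)\big|
\le\sum_Q\frac{\sqrt{\mu(Q)}+2\sqrt{\mathbb E[Y^2\mathbf 1_Q(X)]}}{\sqrt n}
\le\frac{1+2\sqrt{\mathbb EY^2}}{\sqrt m}\to0 .
$$

Let $\theta$ be either the cellwise supremum or the cellwise infimum of $\widehat f$. For every continuous $g\in\mathcal F$,

$$
\mathbb P_n(Y-\theta)^2\le L_n(\widehat f)\le L_n(g).
$$

By dominated convergence, $\mathbb EL_n(g)\to\mathbb E\varepsilon^2+\|g-f^*\|_\mu^2$. Hence $\limsup\mathbb E\|\theta-f^*\|_\mu^2\le\|g-f^*\|_\mu^2$, and the right side can be made arbitrarily small. The estimator lies between the two choices of $\theta$, so (b) follows.

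Conversely, suppose (a) fails. If $n\delta^d$ is bounded along a subsequence, (2) contradicts (b). If $\delta$ is bounded away from zero along a subsequence, apply Proposition 3.2 at a fixed smaller radius. This gives one law under which the risk stays bounded away from zero. ∎

### S1.9 Proof of Proposition 5.1: Exact collapse threshold

Write $Z=Y-\mathbb EY$ and $f=\mathbb EY+u$. Then

$$
\sup_{B(X)}(Z-u)^2\ge Z^2-2Z^+\inf_{B(X)}u+2Z^-\sup_{B(X)}u .
$$

Suppose $\pi$ couples $\nu_+$ and $\nu_-$ within distance $2\delta$. The loss of $f$ exceeds that of the constant by at least

$$
2\int\Big(\sup_{B(x')}u-\inf_{B(x)}u\Big)\,d\pi(x,x').
$$

This is nonnegative because the two balls intersect.

Suppose no such coupling exists. By the marginal theorem of Strassen (1965), some closed set $F$ has $\nu_+(F)>\nu_-(F^{2\delta})$, where $F^r$ is the closed $r$-neighborhood of $F$ in $\Omega$. Take $u=a\mathbf 1_{F^\delta}$. Then $u=a$ on $B(X)$ when $X\in F$, and $u=0$ on $B(X)$ when $X\notin F^{2\delta}$. In all other cases the loss is at most $Z^2+2aZ^-+a^2$. The expected loss therefore changes by at most

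$$
-2a\nu_+(F)+2a\nu_-(F^{2\delta})+a^2 .
$$

For small $a>0$ this is negative, and $f\in\mathcal F$ because $|\mathbb EY|<1$. ∎
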